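\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\bx}{\mathbf x}
\newcommand{\su}{\mathsf u}
\newcommand{\ts}{\theta^\star}
\newcommand{\ds}{\delta^\star}
\newcommand{\bl}{\bar\ell}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title[The $n^{2/3}$ threshold for the Laplace approximation]{Laplace approximation for logistic variable selection with independent covariates: the sharp sparsity threshold $n^{2/3}$ is reached in one Newton step}
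\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62F15, 62J12}
\keywords{Variable selection, Laplace approximation, One-step estimators, High-dimensional Bayesian inference, Ising models, Spectral gap}

\begin{abstract}
We ask when the Laplace approximation reproduces the whole posterior distribution over models, with no condition on the size of the smallest effect. We consider generalized linear models with a bounded response, $p\geq n$ independent sub-Gaussian covariates, a true parameter of bounded norm with $s$ non-zero entries, and a sufficiently strong sparsity prior. We show that the total variation error is at most $s^{3/2}/n+\sqrt{s/n}$, up to a power of $\log p$. The approximation is therefore valid up to $s\approx n^{2/3}$, beyond the range $s\ll n^{1/2}$ of the theory for a single model. The same bound holds for the one-step Laplace approximation of Hou, Wang and Atchad\'e started from the lasso, once its penalty is recalibrated. The exponent $2/3$ is sharp for the Laplace approximation. In logistic regression with $\log p=n^{o(1)}$, there are parameters with $n^{2/3+o(1)}$ non-zero entries for which it becomes singular to the posterior, although all its inclusion probabilities remain asymptotically correct. The proofs show that all these distributions are close to weakly coupled Ising models.
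\end{abstract}

\maketitle

\section{Introduction}

Bayesian variable selection returns a distribution over models. This distribution is most useful when some effects are too weak for the data to settle. Outside Gaussian linear regression its weights are intractable integrals, which are commonly replaced by Laplace approximations. This paper studies when the replacement leaves the distribution intact.

We observe $(y_i,\bx_i)\in\R\times\R^p$, $1\leq i\leq n$, from a generalized linear model with log-likelihood
\[
\ell(\theta)=\sum_{i=1}^n\big\{y_i\,\bx_i\T\theta-\psi(\bx_i\T\theta)\big\}
\]
and an $s$-sparse true parameter $\ts$. A model is a set $\delta\subseteq\{1,\dots,p\}$, and $\R^\delta$ is the space of vectors supported on $\delta$. We use the prior of \cite{hwa}: the mass of $\delta$ is proportional to $p^{-\su|\delta|}$, and the coefficients in $\delta$ are independent $\mathbf N(0,1)$. With $\bl(\theta)=\ell(\theta)-\|\theta\|^2/2$, the posterior over models is
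\begin{equation}\label{eq:post}
\Pi(\delta)\propto p^{-\su|\delta|}(2\pi)^{-|\delta|/2}\int_{\R^\delta}e^{\bl(\theta)}\,d\theta .
\end{equation}
Let $\hat\theta^\delta$ maximize $\bl$ on $\R^\delta$, and let $H_\delta$ be the $\delta\times\delta$ block of $H=-\nabla^2\bl$. The Laplace approximation of $\Pi$ is
\begin{equation}\label{eq:lap}
\hat\Pi(\delta)\propto p^{-\su|\delta|}\,e^{\bl(\hat\theta^\delta)}\big(\det H_\delta(\hat\theta^\delta)\big)^{-1/2}.
\end{equation}
It requires one optimization per model. Hou, Wang and Atchad\'e \cite{hwa} replace that optimization by one Newton step from a pilot estimator, and drop the determinant. They call the result \textsf{OLAP}. A related shortcut was proposed in \cite{rab}.

Two kinds of guarantees are available for such approximations. The first treats each integral separately. Barber, Drton and Tan \cite{bdt} show that the relative error is small, uniformly over models of size $d$, when $d^3\ll n$ up to logarithms. For the posterior of the parameter within one model, Katsevich \cite{kat} reaches $d^2\ll n$, and shows that this condition is necessary in logistic regression with Gaussian design. The same limit appears in the expansion of the integral itself \cite{sm}. For logistic regression with that design, near $\theta=0$, the first term neglected in the logarithm of the integral is about $d^2/(4n)$. A model-by-model argument therefore cannot be expected to pass $s\approx n^{1/2}$.

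The second kind of guarantee is selection consistency. In \cite{hwa} it is obtained for \textsf{OLAP} with $n$ of order $s^4\log p$, when each relevant variable raises the log-likelihood by a multiple of $n$. Under minimum signal conditions, \cite{lcm} gives consistency for empirical-prior posteriors, and \cite{tm,ll} give normal approximations around the true model. In these regimes the distribution over models tends to a point mass, so no model uncertainty is left to approximate. Weak effects are better understood in linear regression, where Gaussian integrals are explicit: see \cite{csv} for the shape of the posterior and \cite{kstz1,kstz2} for sampling.

\subsection{Main contributions}
We work with a bounded response, independent covariates, a parameter of bounded norm and a large enough exponent $\su$ (see H\ref{H} below). The non-zero coefficients can be arbitrarily small. We prove three results.

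First, $\hat\Pi$ is within $s^{3/2}/n+\sqrt{s/n}$ of $\Pi$ in total variation, up to logarithmic factors (Theorem \ref{thm:tv}). So is \textsf{OLAP} started from the lasso, after its exponent is shifted by a number that is computed once. To our knowledge, neither approximation was known to be accurate beyond $s\approx n^{1/2}$ when the posterior is spread over many models.

Second, we identify the common limit. All three distributions are close to an explicit Ising model on the weak variables (Theorem \ref{thm:ising}). This is an analogue, on the model space, of the Bernstein--von Mises theorem.

Third, the exponent $2/3$ cannot be improved for $\hat\Pi$ in logistic regression (Theorem \ref{thm:lower}). Thus one Newton step without a determinant already covers, up to logarithms, the whole range of sparsity on which the full Laplace approximation is uniformly valid.

The gain comes from cancellation in ratios of Laplace approximations, which is classical in fixed dimension \cite{tk}. We show that the log-odds between two neighboring models are typically wrong by about $s/n$, rather than $s^2/n$. A spectral gap for the Gibbs sampler then shows that these errors add in squares over the at most $s$ undecided variables. This gives $\sqrt s\times s/n$. The odds are computed by leaving out predictors, a device also used in \cite{scc}. The same exponent occurs in Portnoy's normal approximation for M-estimators \cite{port}.

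\subsection{Outline}
Section \ref{sec:main} states the results. Section \ref{sec:comp} contains two general lemmas that compare distributions through their Gibbs updates. Section \ref{sec:concl} discusses what remains open. The proofs of the main results are in the appendices.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\mu-\nu\|_\tv=\sup_A|\mu(A)-\nu(A)|\in[0,1]$. The support of $\ts$ is $\ds$, the $j$-th basis vector is $e_j$, and $\delta+j=\delta\cup\{j\}$. The projection of $\theta$ on $\R^\delta$ is $\theta_\delta$, and $\nabla_\delta$ is the gradient along $\R^\delta$. The design matrix $X$ has rows $\bx_i$, columns $X_j$ and submatrices $X_\delta$. Scalar functions and products act on vectors of $\R^n$ coordinatewise. We set
\[
R(\theta)=y-\psi'(X\theta),\qquad W(\theta)=\operatorname{diag}\psi''(X\theta),
\]
so that $\nabla\bl(\theta)=X\T R(\theta)-\theta$ and $H(\theta)=I+X\T W(\theta)X$. For a distribution $\mu$ on models and $j\notin\delta$, the log-odds of a Gibbs update are
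\[
D_j\mu(\delta)=\log\mu(\delta+j)-\log\mu(\delta).
\]
Finally,
\[
L=\log p,\qquad r=\sqrt{sL/n},\qquad \kappa=\E\,\psi''(\bx_1\T\ts),\qquad \lambda=\su L+\tfrac12\log(n\kappa).
\]

\section{Accuracy of the Laplace and one-step approximations}\label{sec:main}

We make the following assumption on the data.

\begin{assumption}\label{H}
The pairs $(y_i,\bx_i)$ are i.i.d., $2\leq n\leq p$, and the following holds for a constant $B$ and an integer $s\geq1$.
\begin{enumerate}
\item The coordinates of $\bx_i$ are independent, with mean $0$, variance $1$ and $\E\exp(X_{ij}^2/B^2)\leq2$.
\item Given $\bx_i$, the response has density $\exp\{y\,\bx_i\T\ts-\psi(\bx_i\T\ts)\}$ with respect to a fixed finite measure on $[0,1]$ that is not a point mass.
\item $\|\ts\|_0\leq s$ and $\|\ts\|\leq B$.
\end{enumerate}
\end{assumption}

This covers logistic regression, and binomial regression with a fixed number of trials. The derivatives of $\psi$ are cumulants of a variable in $[0,1]$. Hence each of them is bounded, and $0<\psi''\leq1/4$.

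\subsection{The calibrated one-step approximation}
Given a pilot $\tilde\theta$, the one-step estimators and the \textsf{OLAP} distribution of \cite{hwa} are
\begin{equation}\label{eq:olap}
\check\theta^\delta=\tilde\theta_\delta+H_\delta(\tilde\theta_\delta)^{-1}\nabla_\delta\bl(\tilde\theta_\delta),
\qquad
\check\Pi(\delta)\propto p^{-\check\su|\delta|}\,e^{\bl(\check\theta^\delta)} .
\end{equation}
In \cite{hwa} the exponent $\check\su$ equals $\su$. We compensate for the missing determinant by taking
\begin{equation}\label{eq:calib}
\check\su=\su+\frac{\log\tr W(\check\theta^{\tilde\delta})}{2\log p},\qquad\text{where }\tilde\delta\text{ is the support of }\tilde\theta .
\end{equation}
This costs one Newton step in total and changes nothing else in the method.

Fix a constant $\tilde B$. We call $\tilde\theta$ \emph{admissible} if
\[
\|\tilde\theta\|_0\leq\tilde Bs,\qquad \|\tilde\theta-\ts\|\leq\tilde Br,\qquad
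|\tilde\theta_j|\leq\tilde B\big(|\ts_j|+\sqrt{L/n}\big)\ \text{ for all }j .
\]
The pilot may depend on the data in any way.

\begin{proposition}\label{prop:lasso}
There are an absolute constant $K$ and a constant $a_0=a_0(\psi,B)$ with the following property. Assume H\ref{H}, $n\geq sL^K$ and $a\geq a_0$. Then, with probability at least $1-C/p$, the minimizer of $-\ell(\theta)+a\sqrt{nL}\,\|\theta\|_1$ is unique and admissible. The constants $C$ and $\tilde B$ depend only on $(\psi,B,a)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:lasso}.\end{proof}

\subsection{Total variation bounds}

\begin{theorem}\label{thm:tv}
There are an absolute constant $K$ and a constant $\su_0=\su_0(\psi,B)$ with the following property. Assume H\ref{H} and $\su\geq\su_0$, and let $\check\Pi$ be given by \eqref{eq:olap} and \eqref{eq:calib}. Then, with probability at least $1-C/p$, for all admissible pilots simultaneously,
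\begin{equation}\label{eq:rate}
\|\hat\Pi-\Pi\|_\tv+\|\check\Pi-\Pi\|_\tv\leq C(\log p)^K\left(\frac{s^{3/2}}{n}+\sqrt{\frac sn}\right),
\end{equation}
where $C$ depends only on $(\psi,B,\tilde B,\su)$.
\end{theorem}

This follows by the triangle inequality from a description of the three distributions. For a constant $A_\star$, split the true support into strong and weak variables:
\[
\gamma=\big\{j:|\ts_j|>A_\star\sqrt{L/n}\big\},\qquad U=\ds\setminus\gamma,\qquad m=|U| .
\]
For $j\neq k$ in $U$, define
\[
\zeta_j=\frac{X_j\T R(\hat\theta^\gamma)}{\sqrt{n\kappa}},\qquad
J_{jk}=-\zeta_j\zeta_k\,\frac{X_j\T W(\hat\theta^\gamma)X_k}{n\kappa},\qquad J_{jj}=0 .
\]
Let $\nu$ be the distribution on the cube $\cC=\{\delta:\gamma\subseteq\delta\subseteq\ds\}$ given by
\begin{equation}\label{eq:nu}
\nu(\delta)\propto\exp\Bigg\{\sum_{j\in\delta\setminus\gamma}\Big(\frac{\zeta_j^2}{2}-\lambda\Big)+\frac12\sum_{j,k\in\delta\setminus\gamma}J_{jk}\Bigg\}.
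\end{equation}

\begin{theorem}\label{thm:ising}
Under the conditions of Theorem \ref{thm:tv}, there is a constant $A_\star=A_\star(\psi,B,\su)$ such that the following holds with probability at least $1-C/p$. For all admissible pilots, the total variation distance from $\nu$ to each of $\Pi$, $\hat\Pi$ and $\check\Pi$ is bounded as in \eqref{eq:rate}.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:lower}
Consider logistic regression with covariates as in H\ref{H} and a fixed $\su\geq\su_0$. Let $n\to\infty$ with $p\geq n$ and $\log p=n^{o(1)}$. There are an absolute constant $K$ and parameters $\ts$ with $\|\ts\|_0\leq n^{2/3}(\log p)^K$ and $\|\ts\|\to0$ for which, in probability,
\[
\|\hat\Pi-\Pi\|_\tv\to1,\qquad\text{while}\qquad\max_{j\leq p}\big|\hat\Pi(j\in\delta)-\Pi(j\in\delta)\big|\to0 .
\]
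\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

In this setting, Theorems \ref{thm:tv} and \ref{thm:lower} together give
\[
\lim_{n\to\infty}\ \sup_{\|\ts\|_0\leq n^a,\ \|\ts\|\leq B}\ \E\|\hat\Pi-\Pi\|_\tv=
\begin{cases}0&\text{if }0<a<2/3,\\ 1&\text{if }a>2/3.\end{cases}
\]

\begin{remark}
The proof identifies the error. In the example, $\hat\Pi$ underestimates the log-odds of every weak variable by about $s/(2n)$. This is invisible in any one inclusion probability. Summed over the undecided variables, it is enough to separate the two distributions.
\end{remark}

\section{Comparing distributions through their Gibbs updates}\label{sec:comp}

In this section $U$ is any set of size $m$, and $\nu$ is an Ising model on its subsets:
\[
\nu(\delta)\propto\exp\Big\{\sum_{j\in\delta}b_j+\frac12\sum_{j,k\in\delta}J_{jk}\Big\}.
\]
The fields $b_j$ are arbitrary. The matrix $J$ is symmetric with zero diagonal, and $\|J\|\leq\varrho$ for some $0<\varrho\leq1/2$. In terms of the spins $\sigma_j=2\cdot\mathbf 1_{\{j\in\delta\}}-1$,
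\begin{equation}\label{eq:spin}
\nu\propto\exp\big\{\tfrac12\sigma\T J'\sigma+(b/2+J\mathbf 1/4)\T\sigma\big\},\qquad J'=(J+2\varrho I)/4,
\end{equation}
and $0\prec J'\preceq(3\varrho/4)I$. Eldan, Koehler and Zeitouni \cite[Theorem 1]{ekz} prove that any such measure with $0\preceq J'\prec I$ satisfies
\begin{equation}\label{eq:ekz}
(1-\|J'\|)\Var_\nu(f)\leq\sum_{j}\E_\nu\Var_\nu(f\mid\sigma_{-j})\qquad\text{for all }f .
\end{equation}

The first lemma turns this spectral gap into a bound on total variation. Comparing measures through their conditional distributions is a known idea \cite{rr,bn,khr}. The form below involves only the variables that are absent from the current model, which is what we will need.

\begin{lemma}\label{lem:compare}
Let $\mu$ be a positive distribution on the subsets of $U$. Let $\mathcal G$ be a set of pairs $(\delta,j)$, $j\notin\delta$, on which $|D_j\mu(\delta)-D_j\nu(\delta)|\leq1$. Then, summing over pairs with $j\notin\delta$,
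\[
\|\mu-\nu\|_\tv^2\leq2\sum_{(\delta,j)\in\mathcal G}\mu(\delta)\big(D_j\mu(\delta)-D_j\nu(\delta)\big)^2+2\sum_{(\delta,j)\notin\mathcal G}\big(\mu(\delta)+\mu(\delta+j)\big).
\]
\end{lemma}
\begin{proof}
Take $f=\sqrt{\mu/\nu}$. Then $\|\mu-\nu\|^2_\tv\leq1-(\sum\sqrt{\mu\nu})^2=\Var_\nu(f)$. The pair $(\delta,j)$ contributes
\[
\frac{\nu(\delta)\nu(\delta+j)}{\nu(\delta)+\nu(\delta+j)}\big(f(\delta+j)-f(\delta)\big)^2
\]
to the right side of \eqref{eq:ekz}. This is at most $\mu(\delta)+\mu(\delta+j)$. It is also at most $\mu(\delta)(e^{x/2}-1)^2$ with $x=D_j\mu(\delta)-D_j\nu(\delta)$, and $(e^{x/2}-1)^2\leq x^2$ for $|x|\leq1$.
\end{proof}

The second lemma shows that a common error in the log-odds does accumulate. It uses the Gaussian decomposition employed in \cite{bb}.

\begin{lemma}\label{lem:tilt}
Let $\nu'(\delta)\propto\nu(\delta)e^{-a|\delta|}$ with $0<a\leq1$. If $|b_j|\leq\bar b$ for at least $k\geq4m\varrho$ indices $j$, then
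\[
\|\nu-\nu'\|_\tv\geq1-\frac{6\cosh(\bar b/2+2)}{a\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf A=\sum\sqrt{\nu\nu'}$ and $\pi=\sqrt{\nu\nu'}/\mathsf A$. Then $\|\nu-\nu'\|_\tv\geq1-\mathsf A$. For independent $\delta,\delta'\sim\pi$,
\[
\mathsf A^{-2}=\E\cosh\big(a(|\delta|-|\delta'|)/2\big)\geq a^2\Var_\pi(|\delta|)/4 .
\]
The measure $\pi$ has the form \eqref{eq:spin} with fields $b_j-a/2$. Given $\sigma\sim\pi$, draw $\phi\sim\mathbf N(J'\sigma+J\mathbf 1/4,J')$. Given $\phi$, the spins are independent, and $\sigma_j$ has variance $\cosh^{-2}(b_j/2-a/4+\phi_j)$. Since $\E\|\phi\|^2\leq2m\varrho$, the expected number of indices with $|\phi_j|>1$ is at most $k/2$. Therefore $\Var_\pi(|\delta|)\geq(k/8)\cosh^{-2}(\bar b/2+2)$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Under H\ref{H}, the Laplace approximation can be trusted for model uncertainty up to about $n^{2/3}$ relevant variables, and one Newton step is enough to reach this range. Our setting does not contain that of \cite{hwa}, which allows fixed designs and Poisson regression. Independence of the covariates is used throughout, and we do not know the threshold for correlated designs. We have not optimized $\su_0$ or the powers of $\log p$. Theorem \ref{thm:lower} concerns $\hat\Pi$ only, and leaves open whether a corrected approximation can go further. Finally, we use the spectral gap of the limit $\nu$, and we make no claim on the mixing time of the Gibbs sampler for $\check\Pi$ itself.

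\appendix

\section{Preliminary estimates}\label{app:prelim}

Constants $c,C>0$ depend only on $(\psi,B,\tilde B,\su)$. We write $a\lesssim b$, or $a=\Ot(b)$, if $\|a\|\leq CL^kb$ for an absolute exponent $k$. Put $\alpha=s^{3/2}/n$. We assume that $p$ exceeds a large constant and that
\begin{equation}\label{eq:standing}
r\leq L^{-K_0},\qquad \alpha s/n\leq L^{-K_0}.
\end{equation}
Here $K_0$ is an absolute constant, chosen large compared with the finitely many exponents $k$ that occur. These exponents do not depend on $K_0$. The second condition in \eqref{eq:standing} is first used in Lemma \ref{lem:cube}. We will also use the auxiliary distribution
\[
\Pi^\circ(\delta)\propto e^{-\lambda|\delta|+\bl(\hat\theta^\delta)} .
\]

\subsection{The design}
Let $\cI(\theta)=\E[\psi''(\bx_1\T\theta)\bx_1\bx_1\T]$ and $g(\theta)=\E[\psi'''(\bx_1\T\theta)\bx_1]$. Linear forms in $\bx_1$ are sub-Gaussian. Hence, on $\|\theta\|\leq B+1$, both maps are bounded and Lipschitz with dimension-free constants. Truncating $|\bx_1\T\theta|$ at a large constant shows that $\cI(\theta)\succeq cI$ there.

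Write $\cI=\cI(\ts)$, $g=g(\ts)$ and $v^\star=\cI^{-1}g$. If $\theta_D=0$, then by independence $g(\theta)_D=0$, and $\cI(\theta)$ acts on $\R^D$ as the scalar $\E\psi''(\bx_1\T\theta)$. Applying this to $\theta=\ts-\ts_D$ gives, for every set $D$,
\begin{equation}\label{eq:pop}
\|\cI v-\kappa v\|\leq C\|\ts_D\|\,\|v\|\quad(v\in\R^D),\qquad\|v^\star_D\|\leq C\|\ts_D\| .
\end{equation}
In particular $v^\star$ is supported on $\ds$.

For a constant $A$, let $\Theta=\{\theta:\|\theta\|_0\leq As,\ \|\theta-\ts\|\leq Ar\}$. Call a vector \emph{sparse} if it has at most $2As$ non-zero entries.

\begin{lemma}\label{lem:design}
For each fixed $A$, the following holds with probability at least $1-C/p$, for all $\theta\in\Theta$ and all sparse $v,w$. The constant $C_0$ depends only on $(\psi,B)$.
\begin{enumerate}
\item[(a)] $\max|X_{ij}|\leq C_0\sqrt L$ and $\|Xv\|^2\leq2n\|v\|^2$. Both $\|X\T R(\ts)\|_\infty$ and $|(v^\star)\T X\T R(\ts)|$ are at most $C_0\sqrt{nL}$.
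\item[(b)] $|v\T(H(\theta)-n\cI)w|\lesssim\sqrt{ns}\,\|v\|\|w\|$.
\item[(c)] If $\|v\|\leq2Ar$, then $\sum_i\min\{(\bx_i\T v)^2,(\bx_i\T v)^4\}\lesssim s\|v\|^2$.
\item[(d)] For $\varphi\in\{1,\psi'',\psi'''\}$ and every monomial $q$ of degree at most $3$, the sum $\sum_i\varphi(\bx_i\T\ts)q(\bx_i)$ is within $\Ot(\sqrt n)$ of its mean.
\item[(e)] $\bl(\hat\theta^\delta)\leq\ell(\ts)+C_0(|\delta|+1)L$ for every model $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (d), and part (a) except for $\|Xv\|$, follow from sub-Gaussian tail bounds and union bounds. In (d) one first truncates the entries at $C_0\sqrt L$.

The set $\Theta$ and the set of sparse unit vectors have $p^{-5}$-nets of size $e^{CsL}$. The bound on the entries makes the discretization errors negligible. For fixed $\theta$ and unit $v,w$, Bernstein's inequality bounds $v\T(X\T W(\theta)X-n\cI(\theta))w$ by $C(\sqrt{nx}+x)$ with probability $1-2e^{-x}$. We take $x=CsL$ and use $\|\cI(\theta)-\cI\|\leq Cr$ to get (b). The bound on $\|Xv\|$ is proved in the same way.

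For (c), let $w=v/\|v\|$ and $Y_i=(\bx_i\T w)^2\min\{1,4A^2r^2(\bx_i\T w)^2\}$. The sum in (c) is at most $\|v\|^2\sum_iY_i$. For small $c$ we have $\E e^{cY_i}\leq1+c\,\E[Y_ie^{cY_i}]\leq1+Cr^2$. So $\sum_iY_i\leq C(nr^2+x)$ with probability $1-e^{-x}$, and the net in $w$ gives (c).

For (e), the identity $\hat\theta^\delta=X_\delta\T R(\hat\theta^\delta)$ and the bound $\|\nabla\ell\|_\infty\leq p^2$ place $\hat\theta^\delta$ in $[-p^2,p^2]^\delta$. Rounding to a grid of mesh $p^{-3}$, which has at most $p^{6|\delta|}$ points, changes $\ell$ by at most $1$. At each grid point, $\mathbb P(\ell(\theta)-\ell(\ts)>x)\leq e^{-x}$ by Markov's inequality. A union bound concludes.
\end{proof}

We work on this event. We record three consequences, valid for $\theta,\theta'\in\Theta$, sparse $v$ and $|\delta|\leq As$:
\begin{gather}
cn\|v\|^2\leq v\T H(\theta)v\leq n\|v\|^2,\label{eq:conc}\\
\|(H(\theta)v-n\kappa v)_\delta\|\lesssim\sqrt{ns}\,\|v\|\qquad\text{if }v\in\R^D\text{ and }\|\ts_D\|\leq Ar,\label{eq:cross}\\
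\|R(\theta')-R(\theta)+W(\theta)X(\theta'-\theta)\|\lesssim\sqrt s\,\|\theta'-\theta\| .\label{eq:lin}
\end{gather}
In \eqref{eq:conc}, $c$ does not depend on $A$, and the upper bound holds for every $\theta$. Inequality \eqref{eq:cross} combines (b) with \eqref{eq:pop}. Inequality \eqref{eq:lin} follows from (c), because the first-order Taylor remainder of $\psi'$ over a step $a$ is at most $C\min(|a|,a^2)$.

\subsection{Leaving out predictors}
The columns outside a model are nearly independent of anything computed inside it. The next lemma makes this precise.

\begin{lemma}\label{lem:dec}
Let $\|\ts_D\|\leq Ar$. Consider finitely many weights $w_a\geq0$ with $\sum_aw_a\leq1$, and vectors $v_a\in\R^n$, all of which are functions of $(y,X_{D^c})$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
\sum_aw_a\exp\big(c\|X_D\T v_a\|^2/\|v_a\|^2\big)\leq\exp\big(C|D|+Cn\|\ts_D\|^2+x\big),
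\]
where $0/0=0$ and $c,C$ depend only on $B$.
\end{lemma}
\begin{proof}
Call the left side $T$, and let $\E_0$ be the expectation under the parameter $\ts-\ts_D$. Under $\E_0$, $X_D$ is independent of $(y,X_{D^c})$. So Jensen's inequality gives $\E_0T^2\leq2^{|D|}$ for small $c$. Put $\eta=\bx_1\T(\ts-\ts_D)$ and $h=\bx_1\T\ts_D$. The second moment of the likelihood ratio is
\[
\big(\E e^{\psi(\eta+2h)-2\psi(\eta+h)+\psi(\eta)}\big)^n\leq\big(\E e^{h^2/4}\big)^n\leq e^{Cn\|\ts_D\|^2}.
\]
Apply the Cauchy--Schwarz and Markov inequalities.
\end{proof}

We use the lemma with a single vector, and also with the weights $\mu(\delta)$, where $\delta\cap D=\emptyset$ and $\mu\in\{\Pi,\hat\Pi,\Pi^\circ\}$. The second use is legitimate because $\mu(\delta)$ is at most the conditional probability of $\delta$ given that the model avoids $D$. That conditional probability is a function of $(y,X_{D^c})$.

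\subsection{Regular models}
Let
\[
\cM=\{\delta:|\delta|\leq A_0s,\ \|\ts_{\delta^c}\|\leq A_1r\},\qquad A_0\geq\max(1,\tilde B),\quad A_1\geq\max(\tilde B,A_\star).
\]
This non-random family contains $\cC$ and the support of every admissible pilot. For $\delta\in\cM$ and $j\notin\delta$, let $\theta_t$ maximize $\bl$ on $\R^\delta+te_j$. Let $Q_t$ be the probability measure on $\R^\delta+te_j$ with density proportional to $e^{\bl}$, and let $\bar\theta_t$ be its mean. The constants are chosen in the order $A_\star,A_0,A_1,A_2,A$.

\begin{lemma}\label{lem:local}
Given $A_0,A_1,A_2$, let $A$ be large enough. For $\delta\in\cM$, $j\notin\delta$, $|t|\leq A_2r$ and admissible $\tilde\theta$, the following holds.
\begin{enumerate}
\item[(i)] The points $\theta_t$, $\tilde\theta_\delta$, $\tilde\theta_{\delta+j}$, $\check\theta^\delta$, $\check\theta^{\delta+j}$ are within $Cr$ of $\ts$, with $C$ independent of $A$. They belong to $\Theta$, and so does $\bar\theta_t$. Moreover $Q_t(\Theta^c)\leq p^{-50}$.
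\item[(ii)] $\|\nabla_\delta\bl(\check\theta^\delta)\|\lesssim s$, \ $\|\check\theta^\delta-\hat\theta^\delta\|\lesssim s/n$, \ and $0\leq\bl(\hat\theta^\delta)-\bl(\check\theta^\delta)\lesssim s^2/n$.
\item[(iii)] For $\theta\in\Theta\cap(\R^\delta+\R e_j)$,
\[
H_{jj}(\theta)=n\kappa-(v^\star_\delta)\T\nabla\bl(\theta)+\Ot\big(s+\sqrt n+n|\ts_j|+n|\theta_j|\big).
\]
\item[(iv)] $|\check\su L-\lambda|\lesssim s/n+n^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\theta\in\R^{\delta+j}$, Lemma \ref{lem:design}(a) gives $\|\nabla_{\delta+j}\bl(\theta)\|\leq Cn(r+\|\theta-\ts\|)$. The points $\ts_\delta+te_j$, $\tilde\theta_\delta$ and $\tilde\theta_{\delta+j}$ are within $Cr$ of $\ts$. By \eqref{eq:conc} and concavity, so are $\theta_t$ and the two Newton iterates. Next, concavity gives $\bl((\theta+\theta_t)/2)\geq(\bl(\theta)+\bl(\theta_t))/2$, so a change of variables yields
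\[
\int e^{(\bl(\theta_t)-\bl)/2}\,dQ_t\leq2^{|\delta|}.
\]
At distance $Ar/2$ or more from $\theta_t$ we have $\bl(\theta_t)-\bl\geq cA^2sL$. This region therefore has mass at most $p^{-50}$. Since $H\succeq I$, we also have $\int\|\theta-\theta_t\|^2dQ_t\leq|\delta|$. By the Cauchy--Schwarz inequality, the region is negligible in $\bar\theta_t$ and in all the $Q_t$-expectations below.

(ii) Let $N=R(\tilde\theta_\delta)-W(\tilde\theta_\delta)X(\check\theta^\delta-\tilde\theta_\delta)$. The Newton equation reads $X_\delta\T N=\check\theta^\delta$, so $\nabla_\delta\bl(\check\theta^\delta)=X_\delta\T(R(\check\theta^\delta)-N)$. By \eqref{eq:lin}, $\|R(\check\theta^\delta)-N\|\lesssim s/\sqrt n$. This gives the first bound, and \eqref{eq:conc} gives the other two.

(iii) Let $\Delta=\theta-\ts$. Expand $\psi''$ to first order around $\bx_i\T\ts$. Using Lemma \ref{lem:design}(d), $\sqrt n\|\Delta\|_1\lesssim s$ and $\|X\Delta\|^2\lesssim s$, we get
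\[
H_{jj}(\theta)=n\cI_{jj}+n\,\E\big[\psi'''(\bx_1\T\ts)X_{1j}^2\,\bx_1\big]\T\Delta+\Ot(s+\sqrt n).
\]
By \eqref{eq:pop}, $\cI_{jj}=\kappa+O(|\ts_j|)$. If $\ts_j$ and $\Delta_j$ were zero, independence would allow us to replace $X_{1j}^2$ by $1$. So the second term is $ng\T\Delta+O(n|\ts_j|+n|\theta_j|)$. Lemma \ref{lem:design}(b) gives
\[
n(\cI\Delta)_\delta=X_\delta\T R(\ts)-\nabla_\delta\bl(\theta)+\Ot(s).
\]
Now $g\T\Delta=(v^\star)\T\cI\Delta$. By \eqref{eq:pop}, $v^\star_{\delta^c}$ is $s$-sparse with norm $O(r)$. Hence
\[
ng\T\Delta=(v^\star)\T X\T R(\ts)-(v^\star_\delta)\T\nabla\bl(\theta)+\Ot(s),
\]
and the first term on the right is $\Ot(\sqrt n)$.

(iv) The same expansion without the factor $X_{ij}^2$ gives, for $\theta\in\Theta\cap\R^\delta$,
\[
\tr W(\theta)=n\kappa-(v^\star_\delta)\T\nabla\bl(\theta)+\Ot(s+\sqrt n).
\]
Take $\delta=\tilde\delta$ and $\theta=\check\theta^{\tilde\delta}$, and use (ii).
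\end{proof}

\begin{lemma}\label{lem:regular}
If $\su\geq C_0+2$ and $A_0,A_1$ are large enough, then $\mu(\cM^c)\leq1/p$ for $\mu\in\{\Pi,\hat\Pi,\Pi^\circ,\check\Pi\}$. Furthermore,
\begin{equation}\label{eq:dom}
\check\Pi\leq e^{M}\,\Pi^\circ\ \text{ on }\cM,\qquad\text{for some non-random }M\lesssim1+s^2/n .
\end{equation}
\end{lemma}
\begin{proof}
Consider the unnormalized weights that define the four distributions. Since $H\succeq I$ and $\min(\lambda,\check\su L)\geq\su L$, each of them is at most $p^{-\su|\delta|}e^{\bl(\hat\theta^\delta)}$. By the upper bound in \eqref{eq:conc} and Lemma \ref{lem:local}(ii), the weight of $\ds$ is at least $e^{\ell(\ts)-C_1sL}$, with $C_1$ independent of $A_0,A_1$. By Lemma \ref{lem:design}(e), the models of size $k$ thus have mass at most $p^{-k+C_0+C_1s}$. This handles $|\delta|>A_0s$.

Suppose that $|\delta|\leq A_0s$ and $\|\ts_{\delta^c}\|>A_1r$. Every point of $\R^\delta$ is then at distance more than $A_1r$ from $\ts$. By Lemma \ref{lem:design}(a), \eqref{eq:conc} and concavity, $\bl(\hat\theta^\delta)\leq\ell(\ts)-cA_1^2sL$ for large $A_1$. There are at most $p^{A_0s+1}$ such models, which proves the first claim.

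On $\cM$, the log-weights of $\check\Pi$ and $\Pi^\circ$ differ by $\Ot(s^2/n+s/\sqrt n)$, by Lemma \ref{lem:local}(ii) and (iv). This gives \eqref{eq:dom}.
\end{proof}

\section{The odds of adding one variable}\label{app:odds}

For $j\notin\delta$, define the score statistic $Z_j(\delta)=X_j\T R(\hat\theta^\delta)/\sqrt{n\kappa}$. In all statements about $\check\Pi$ we assume $\alpha\leq1$.

\begin{proposition}\label{prop:odds}
For each $\delta\in\cM$ there are vectors $v_1,\dots,v_6\in\R^n$, of norm $\Ot(s/\sqrt n)$, with the following properties. The vectors $v_1,v_2$ are functions of $(y,X_\delta)$. The vectors $v_3,\dots,v_6$, which are used only for $\check\Pi$, are functions of $(y,X_\delta,\tilde\theta_\delta)$. For $j\notin\delta$, put
\[
\xi_j(\delta)=n^{-1/2}\sum_k|X_j\T v_k|,\qquad\omega=1+|Z_j(\delta)|+\sqrt n\,|\ts_j|+\xi_j(\delta),
\]
where the sum is over $k\leq2$ if $\mu\in\{\Pi,\hat\Pi,\Pi^\circ\}$ and over $k\geq3$ if $\mu=\check\Pi$. Then $\omega\lesssim\sqrt s$, and
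\begin{equation}\label{eq:odds}
D_j\mu(\delta)=\frac{Z_j(\delta)^2}{2}-\lambda+\Ot\left(\omega^2\Big\{\frac{(1+\alpha)s}{n}+\frac{\omega}{\sqrt n}\Big\}+\omega\,\xi_j(\delta)\right).
\end{equation}
\end{proposition}

\begin{proof}
Write $x=X_j$, $Z=Z_j(\delta)$ and $\xi=\xi_j(\delta)$. The gradient bound in the proof of Lemma \ref{lem:local} gives $|Z|\leq C\sqrt n\,r$. The norm bounds on the $v_k$, proved below, give $\xi\lesssim s/\sqrt n$. Hence $\omega\lesssim\sqrt s$.

\medskip\noindent\emph{Step 1: the distributions $\Pi$ and $\Pi^\circ$.}
Consider the concave functions
\[
P(t)=\bl(\theta_t),\qquad F(t)=\log\int_{\R^\delta}e^{\bl(\theta+te_j)}\,d\theta .
\]
Their second derivatives are
\begin{equation}\label{eq:second}
-P''(t)=\big(H_{jj}-H_{j\delta}H_\delta^{-1}H_{\delta j}\big)(\theta_t),\qquad
-F''(t)=\int H_{jj}\,dQ_t-\Var_{Q_t}(x\T R).
\end{equation}
By \eqref{eq:conc} and \eqref{eq:cross}, $H_{j\delta}H_\delta^{-1}H_{\delta j}\lesssim s$ on $\Theta$. The Brascamp--Lieb inequality \cite{brl} states that $\Var_{Q_t}(f)\leq\int\nabla_\delta f\T H_\delta^{-1}\nabla_\delta f\,dQ_t$. It gives the same bound for the variance in \eqref{eq:second}. Moreover, $\nabla_\delta\bl$ vanishes at $\theta_t$ and has mean zero under $Q_t$. So Lemma \ref{lem:local}(iii) shows that for $|t|\leq A_2r$, both $-P''(t)$ and $-F''(t)$ equal
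\begin{equation}\label{eq:curv}
n\kappa+\Ot\big(s+\sqrt n+n|\ts_j|+n|t|\big).
\end{equation}

Next, $P'(0)=\sqrt{n\kappa}\,Z$ and $F'(0)=P'(0)+x\T v_1$, where $v_1=\int R\,dQ_0-R(\hat\theta^\delta)$. By \eqref{eq:lin},
\[
v_1=-W(\hat\theta^\delta)X(\bar\theta_0-\hat\theta^\delta)+\Ot(s/\sqrt n).
\]
The score equations give $X_\delta\T v_1=\bar\theta_0-\hat\theta^\delta$. Hence $H_\delta(\hat\theta^\delta)(\bar\theta_0-\hat\theta^\delta)=\Ot(s)$, and $\|v_1\|\lesssim s/\sqrt n$.

Let $t_0=C(|Z|+\xi+\sqrt L)/\sqrt n$ with $C$ large. Then $t_0\lesssim\omega/\sqrt n$, and $t_0\leq A_2r$ for a suitable $A_2$. On $[-t_0,t_0]$, \eqref{eq:curv} gives
\[
F(t)-F(0)=F'(0)t-n\kappa t^2/2+\Ot\big(\omega^2\{s/n+\omega/\sqrt n\}\big),
\]
and likewise for $P$. Also, both functions have dropped by at least $n\kappa t_0^2/8$ at $\pm t_0$, relative to their value at $0$. By concavity, the maximizer $\hat t$ of $P$ lies in $[-t_0,t_0]$, and this interval carries all but a fraction $1/p$ of $\int e^F$. Since
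\[
D_j\Pi(\delta)=-\su L+\log\int e^{F(t)-F(0)}\frac{dt}{\sqrt{2\pi}},\qquad D_j\Pi^\circ(\delta)=P(\hat t)-P(0)-\lambda,
\]
we obtain \eqref{eq:odds} for $\Pi$ and $\Pi^\circ$.

\medskip\noindent\emph{Step 2: the determinant.}
Let $\Lambda(t)=\log\det H_\delta(\theta_t)$. By the Schur complement formula,
\begin{equation}\label{eq:lapodds}
D_j\hat\Pi(\delta)=-\su L+P(\hat t)-P(0)-\tfrac12\log(-P''(\hat t))-\tfrac12\big(\Lambda(\hat t)-\Lambda(0)\big).
\end{equation}
Write $\eta=X\theta_t$, $W=W(\theta_t)$ and $\Gamma=X_\delta H_\delta(\theta_t)^{-1}X_\delta\T$. Then $\|\Gamma\|\leq C$, and $\sum_k\Gamma_{ik}^2\leq C\Gamma_{ii}\lesssim s/n$. Differentiating the score equation in $t$ gives
\[
\dot\eta=x-\Gamma Wx,\qquad\ddot\eta=-\Gamma\big(\psi'''(\eta)\dot\eta^2\big).
\]
By \eqref{eq:cross}, $\|\Gamma Wx\|\lesssim\sqrt s$ and $\|\Gamma Wx\|_\infty\lesssim s/\sqrt n$. Hence $\|\dot\eta\|\lesssim\sqrt n$ and $\|\dot\eta^2\|\lesssim(1+\alpha)\sqrt n$.

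We have $\Lambda'(t)=\sum_i\Gamma_{ii}\psi'''(\eta_i)\dot\eta_i$. Evaluating at $t=0$,
\begin{equation}\label{eq:v2}
\Lambda'(0)=x\T v_2,\qquad v_2=(I-W\Gamma)\big(\Gamma_{ii}\psi'''(\eta_i)\big)_{i\leq n},\qquad\|v_2\|\lesssim\frac sn\|\psi'''(\eta)\| .
\end{equation}
Differentiating again,
\[
\Lambda''(t)=\sum_i\Gamma_{ii}\big(\psi^{(4)}(\eta_i)\dot\eta_i^2+\psi'''(\eta_i)\ddot\eta_i\big)-\sum_{i,k}\Gamma_{ik}^2\,\psi'''(\eta_i)\dot\eta_i\,\psi'''(\eta_k)\dot\eta_k .
\]
The double sum is at most $\Ot(s/n)\sum_i\psi'''(\eta_i)^2\dot\eta_i^2$. Therefore
\begin{equation}\label{eq:Lam2}
\Lambda''(t)=\sum_i\Gamma_{ii}\psi^{(4)}(\eta_i)\dot\eta_i^2+\Ot\Big(\frac{(1+\alpha)s}{\sqrt n}\|\psi'''(\eta)\|\Big).
\end{equation}
Since $\|\psi'''(\eta)\|\leq C\sqrt n$, we get $\|v_2\|\lesssim s/\sqrt n$ and $|\Lambda''|\lesssim(1+\alpha)s$. With Step 1 and \eqref{eq:lapodds}, this proves \eqref{eq:odds} for $\hat\Pi$.

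\medskip\noindent\emph{Step 3: the one-step estimator.}
Write $\check\theta=\check\theta^\delta$, $\tilde\eta=X\tilde\theta_\delta$, $a=X\check\theta-\tilde\eta$ and $\tau=\tilde\theta_j$. Then $\|a\|\lesssim\sqrt s$, and $|\tau|\lesssim\omega/\sqrt n$ by admissibility. Let $\tilde W,\tilde H$ be evaluated at $\tilde\theta_\delta$, and $W',H'$ at $\tilde\theta_{\delta+j}$. Let $N$ be as in the proof of Lemma \ref{lem:local}(ii). Set $G=\nabla_\delta\bl(\check\theta)$, $q=X_\delta\tilde H_\delta^{-1}G$, and
\[
v_3=N-R(\hat\theta^\delta),\qquad v_4=R(\check\theta)-R(\hat\theta^\delta),\qquad v_5=\tilde Wq,\qquad v_6=\psi'''(\tilde\eta)\,a\,q .
\]
Lemma \ref{lem:local}(ii) and its proof show that $v_3,v_4,v_5$ and $q$ have norm $\Ot(s/\sqrt n)$, and that $\|q\|_\infty\lesssim\alpha\leq1$. By Lemma \ref{lem:design}(c),
\[
\|v_6\|^2\lesssim\|q\|^2+\|q\|_\infty^2\sum_{i:|a_i|>1}a_i^2\lesssim s^2/n .
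\]

Write $\check\theta^{\delta+j}=\check\theta+w+te_j$ with $w\in\R^\delta$, and put $b=Xw+tx$. The counterpart of $N$ in the model $\delta+j$ is $N+\varepsilon-W'b$, where
\[
\varepsilon=y-\psi'(\tilde\eta+\tau x)-\psi''(\tilde\eta+\tau x)(a-\tau x)-N .
\]
This vector vanishes at $\tau=0$, and its derivative in $\tau$ is $-\psi'''(\tilde\eta+\tau x)\,x\,(a-\tau x)$. Hence
\begin{equation}\label{eq:eps}
\varepsilon=-\tau\psi'''(\tilde\eta)\,a\,x+\Ot(\omega^2/\sqrt n),\qquad\|\varepsilon\|\lesssim\omega r .
\end{equation}
Subtracting the two Newton equations gives
\begin{equation}\label{eq:newton}
H'_{\delta+j}(w+te_j)=X_{\delta+j}\T\,\varepsilon+(x\T N)e_j,\qquad x\T N=\sqrt{n\kappa}\,\big(Z+O(\xi)\big).
\end{equation}
By \eqref{eq:conc}, $\|w\|+|t|\lesssim\omega/\sqrt n$. By \eqref{eq:cross}, the rows of \eqref{eq:newton} in $\delta$, and then the row $j$, improve this to
\begin{equation}\label{eq:wt}
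\|w\|\lesssim\omega r/\sqrt n,\qquad\sqrt{n\kappa}\,t=Z+\Ot(\xi+\omega r).
\end{equation}

By Taylor's theorem, for some $\theta$ between $\check\theta$ and $\check\theta^{\delta+j}$,
\[
\bl(\check\theta^{\delta+j})-\bl(\check\theta)=G\T w+t\,x\T R(\check\theta)-\tfrac12(w+te_j)\T H(\theta)(w+te_j).
\]
Here $\|\nabla_\delta\bl(\theta)\|\lesssim s+n\|w\|+\sqrt{ns}\,|t|\lesssim s$. So $H_{jj}(\theta)=n\kappa+\Ot(s+\omega\sqrt n)$ by Lemma \ref{lem:local}(iii). The quadratic terms that involve $w$ are $\Ot(\omega^2s/n)$. By \eqref{eq:wt},
\[
t\,x\T R(\check\theta)-\frac{n\kappa t^2}{2}=\frac{(x\T R(\check\theta))^2-(x\T R(\check\theta)-n\kappa t)^2}{2n\kappa}=\frac{Z^2}{2}+\Ot\Big(\omega\xi+\frac{\omega^2s}{n}\Big).
\]

It remains to bound $G\T w$. The rows of \eqref{eq:newton} in $\delta$ can be written as
\[
\tilde H_\delta w=X_\delta\T\big(\varepsilon-t\tilde Wx-(W'-\tilde W)b\big),\qquad\|(W'-\tilde W)b\|\lesssim\omega^2/\sqrt n .
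\]
With \eqref{eq:eps}, this gives
\[
G\T w=-\tau\,x\T v_6-t\,x\T v_5+\Ot(\omega^2s/n)=\Ot(\omega\xi+\omega^2s/n).
\]
Finally, Lemma \ref{lem:local}(iv) lets us replace $\check\su L$ by $\lambda$.
\end{proof}

\section{Proof of Theorems \ref{thm:tv} and \ref{thm:ising}}\label{app:upper}

All statements in this appendix hold with probability at least $1-C/p$. Those about $\check\Pi$ assume $\alpha\leq L^{-K_0}$.

Apply Lemma \ref{lem:dec} to each $v_k$, with $x=CsL$. Take a union bound over $\delta\in\cM$, over $D\subseteq\delta^c$ with $|D|\leq s$, and over a $p^{-C}$-net of the values of $\tilde\theta_\delta$ in the ball of radius $B+1$. The net is enough: since $H\succeq I$, the vectors $v_3,\dots,v_6$ are Lipschitz in $\tilde\theta_\delta$ with a constant that is polynomial in $p$. For all such $\delta$ and $D$, and all admissible pilots, we obtain
\begin{equation}\label{eq:xi}
\sum_{j\in D}\xi_j(\delta)^2\lesssim\frac sn\cdot\frac{s^2}{n}=\alpha^2 .
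\end{equation}

\subsection{Reduction to the cube}
A variable $j$ that is absent from some regular model has $|\ts_j|\leq A_1r$. For such $j$, define
\[
S_j=\frac{X_j\T R(\ts)}{\sqrt{n\kappa}},\qquad z_j=\frac{X_j\T R(\ts-\ts_je_j)}{\sqrt{n\kappa}},\qquad\rho_j=\sqrt L+\sqrt n\,|\ts_j| .
\]
By \eqref{eq:cross} and Lemma \ref{lem:design}(a),
\begin{equation}\label{eq:z}
z_j=S_j+\sqrt{n\kappa}\,\ts_j\,\big(1+\Ot(r)\big),\qquad|S_j|\leq C_0\sqrt{L/\kappa}.
\end{equation}

\begin{lemma}\label{lem:cube}
If $\su_0$ and $A_\star$ are large enough, there are sets $\cB_j\subseteq\{\delta\in\cM:j\notin\delta\}$, none of which contains $\gamma$, such that the following holds for $\mu\in\{\Pi,\hat\Pi,\Pi^\circ,\check\Pi\}$.
\begin{enumerate}
\item[(i)] If $\delta\in\cM\setminus\cB_j$ and $j\notin\delta$, then
\[
|Z_j(\delta)-z_j|+\xi_j(\delta)\leq\rho_j/L^2,\qquad|D_j\mu(\delta)-z_j^2/2+\lambda|\leq C\rho_j^2/L^2 .
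\]
\item[(ii)] $\mu(\cB_j)+\mu(\cM\cap\{\delta+j:\delta\in\cB_j\})\leq p^{-3}$.
\item[(iii)] $\mu(\cC)\geq1-C/p$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\mu\neq\check\Pi$. The three vectors $v_1$, $v_2$ and $R(\hat\theta^\delta)-R(\ts-\ts_je_j)$ are functions of $y$ and of the columns other than $X_j$. Their norms are $\Ot(\sqrt s)$. Let $Y_j(\delta)$ be the largest value of $|X_j\T v|/\|v\|$ among them. Then
\begin{equation}\label{eq:Y}
|Z_j(\delta)-z_j|+\xi_j(\delta)\lesssim rY_j(\delta).
\end{equation}
Lemma \ref{lem:dec} with $D=\{j\}$ gives, for some $c_1>0$ and all $j$,
\begin{equation}\label{eq:Ymom}
\sum_{\delta\in\cM,\ j\notin\delta}\mu(\delta)e^{c_1Y_j(\delta)^2}\leq e^{C\rho_j^2},\qquad\text{and}\qquad Y_j(\gamma)\leq C\rho_j\ \text{ if }j\notin\gamma .
\end{equation}
Define $\cB_j$ by the condition $Y_j(\delta)>\rho_j/(rL^{k_1})$, with $k_1$ a large absolute constant. Then $\gamma\notin\cB_j$. Outside $\cB_j$ we have $\omega\leq C\rho_j$. The expression in braces in \eqref{eq:odds} is always $\Ot(r+\alpha s/n)$. So (i) follows from \eqref{eq:Y}, \eqref{eq:odds} and \eqref{eq:standing}.

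The same three bounds give $D_j\mu(\delta)\leq C\rho_j^2+c_1Y_j(\delta)^2/2$ for every regular $\delta\not\ni j$. Hence, by \eqref{eq:Ymom},
\[
\sum_{\delta\in\cB_j}\mu(\delta)\big(1+e^{D_j\mu(\delta)}\big)\leq\exp\Big(C\rho_j^2-\frac{c_1\rho_j^2}{2r^2L^{2k_1}}\Big)\leq\exp\Big(-\frac{cn}{sL^{2k_1}}\Big).
\]
This proves (ii).

Now let $\mu=\check\Pi$. Part (i) holds because $\xi_j(\delta)\lesssim\alpha$ by \eqref{eq:xi}. Part (ii) follows from the last display for $\Pi^\circ$ and from \eqref{eq:dom}, because $M\lesssim1+\alpha^2n/s$.

For (iii), we use (i) and \eqref{eq:z}. If $j\notin\ds$, then $D_j\mu\leq-3L$ outside $\cB_j$, provided $\su_0$ is large in terms of $(\psi,B)$. Removing such a $j$ from a regular model leaves it regular. So $\mu(\delta\in\cM,\ j\in\delta)\leq2p^{-3}$. If $j\in\gamma$ and $A_\star$ is large, then $D_j\mu\geq n\kappa(\ts_j)^2/10-\lambda\geq3L$ outside $\cB_j$. So $\mu(\delta\in\cM,\ j\notin\delta)\leq2p^{-3}$. We sum over $j$ and use Lemma \ref{lem:regular}.
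\end{proof}

For later use, we also require $A_\star^2\geq8\su+4$.

\subsection{The scores on the cube}
For $j\in U$ we have $\rho_j\leq C\sqrt L$ and $\zeta_j=Z_j(\gamma)$. Lemma \ref{lem:cube}(i) and \eqref{eq:cross} therefore give
\begin{equation}\label{eq:J}
|\zeta_j|\leq C\sqrt L,\qquad\|J\|\lesssim r,\qquad|Z_j(\delta)-\zeta_j|\leq CL^{-3/2}\quad(\delta\in\cC\setminus\cB_j,\ j\notin\delta).
\end{equation}
In particular, Section \ref{sec:comp} applies to the measure \eqref{eq:nu}.

\begin{lemma}\label{lem:affine}
For $\delta\in\cC$ we have $\|\hat\theta^\delta-\hat\theta^\gamma\|\lesssim\sqrt{m/n}$. There is a vector $v_0$, a function of $(y,X_\delta)$ with $\|v_0\|\lesssim\sqrt{sm/n}$, such that for $j\in U\setminus\delta$,
\begin{equation}\label{eq:affine}
\frac{Z_j(\delta)^2}{2}-\lambda=D_j\nu(\delta)+\frac{(Z_j(\delta)-\zeta_j)^2}{2}+\frac{\zeta_jX_j\T v_0}{\sqrt{n\kappa}} .
\end{equation}
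Moreover,
\begin{equation}\label{eq:cubeunif}
\|X_{U\setminus\delta}\T\,v_k\|^2\lesssim m\|v_k\|^2\qquad\text{for }k=0,1,2\text{ and all }\delta\in\cC,
\end{equation}
and
\begin{equation}\label{eq:fourth}
\sum_{\delta\in\cC}\mu(\delta)\sum_{j\in U\setminus\delta}(Z_j(\delta)-\zeta_j)^4\lesssim
\begin{cases}m^3/n^2&\text{if }\mu\in\{\Pi,\hat\Pi,\Pi^\circ\},\\ s^3/n^2&\text{if }\mu=\check\Pi.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $b=\sum_{k\in\delta\setminus\gamma}\zeta_ke_k/\sqrt{n\kappa}$, so that $\|b\|\leq C\sqrt{mL/n}$. We have $\nabla_\delta\bl(\hat\theta^\gamma)=n\kappa b$. By \eqref{eq:cross}, $\|\nabla_\delta\bl(\hat\theta^\gamma+b)\|\lesssim\sqrt{ns}\,\|b\|$. By \eqref{eq:conc}, it follows that $\|\hat\theta^\delta-\hat\theta^\gamma-b\|\lesssim r\|b\|$. Set
\[
v_0=R(\hat\theta^\delta)-R(\hat\theta^\gamma)+W(\hat\theta^\gamma)Xb .
\]
Then $\|v_0\|\lesssim\sqrt s\,\|b\|$ by \eqref{eq:lin}. By construction,
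\[
\zeta_j(Z_j(\delta)-\zeta_j)=\sum_{k\in\delta\setminus\gamma}J_{jk}+\frac{\zeta_jX_j\T v_0}{\sqrt{n\kappa}},
\]
which is equivalent to \eqref{eq:affine}. Lemma \ref{lem:dec} and a union bound over the $2^m$ models in $\cC$ give \eqref{eq:cubeunif}.

For \eqref{eq:fourth}, let $v=R(\hat\theta^\delta)-R(\hat\theta^\gamma)$ and $T_j(\delta)=(X_j\T v)^2/\|v\|^2$. Since $\|v\|\lesssim\sqrt m$, we have $(Z_j(\delta)-\zeta_j)^2\lesssim(m/n)T_j(\delta)$. Let $\mu\neq\check\Pi$. Apply Lemma \ref{lem:dec} to every non-empty $D\subseteq U$, with failure probability $p^{-2|D|}$. Markov's inequality under $\mu$ then gives, for all such $D$ and all $x\geq0$,
\[
\mu\Big(\delta\in\cC:\ \delta\cap D=\emptyset,\ \sum_{j\in D}T_j(\delta)>C(|D|L+x)\Big)\leq p^{-2|D|}e^{-x}.
\]
Sum over $D$. Outside a set of models of mass $e^{-x}$, the $k$-th largest $T_j(\delta)$ with $j\in U\setminus\delta$ is at most $C(L+x/k)$, for every $k$. On those models $\sum_jT_j(\delta)^2\leq C(mL^2+x^2)$. Integrating over $x$ gives the first case.

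For $\check\Pi$, the exceptional mass is at most $e^{M-x}$ by \eqref{eq:dom}. So the mean of $\sum_jT_j^2$ is $\Ot(m+M^2)$. Finally $M^2\lesssim1+s\alpha^2\lesssim s$.
\end{proof}

\subsection{Conclusion}
Take $K=K_0+1$. The theorems are trivial, after enlarging $C$, unless $p$ is large and $L^K(\alpha+\sqrt{s/n})\leq1$. In that case \eqref{eq:standing} holds and $\alpha\leq L^{-K_0}$.

Let $\mu\in\{\Pi,\hat\Pi,\check\Pi\}$, and let $\mathcal G$ be the set of pairs $(\delta,j)$ with $\delta\in\cC\setminus\cB_j$ and $j\in U\setminus\delta$. On $\mathcal G$ we have $\omega\lesssim1$. So \eqref{eq:odds} and \eqref{eq:affine} give
\[
D_j\mu(\delta)-D_j\nu(\delta)=\frac{(Z_j(\delta)-\zeta_j)^2}{2}+\Ot\Big(\frac sn+\frac1{\sqrt n}+\xi_j(\delta)+\frac{|X_j\T v_0|}{\sqrt n}\Big).
\]
This is at most $1$ in absolute value, by \eqref{eq:xi}, \eqref{eq:J} and \eqref{eq:cubeunif}. Apply Lemma \ref{lem:compare} to $\mu(\cdot\mid\cC)$, which has the same log-odds as $\mu$. We bound the first sum by \eqref{eq:xi}, \eqref{eq:cubeunif} and \eqref{eq:fourth}, and the second by Lemma \ref{lem:cube}(ii). The result is
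\[
\|\mu(\cdot\mid\cC)-\nu\|^2_\tv\lesssim s\Big(\frac sn+\frac1{\sqrt n}\Big)^2+\alpha^2+\frac1p\lesssim\alpha^2+\frac sn .
\]
Since $\mu(\cC)\geq1-C/p$, Theorem \ref{thm:ising} follows, and with it Theorem \ref{thm:tv}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $K$ be a large absolute constant, and set
\[
s=\lfloor n^{2/3}L^K\rfloor,\qquad m=\lceil Ln^2/s^2\rceil,\qquad\varpi=\sqrt{m/s}.
\]
Give $\ts$ exactly $s-m$ entries equal to $2A_\star\sqrt{L/n}$, and $m$ entries equal to
\[
\sqrt{8\big(\su L+\tfrac12\log(n/4)\big)/n}\,.
\]
These two groups are $\gamma$ and $U$, and $\|\ts\|\leq2A_\star r\to0$. Since $L=n^{o(1)}$, for large $n$ condition \eqref{eq:standing} holds, and
\begin{equation}\label{eq:scales}
r(1+\alpha)\leq\varpi,\qquad\varpi^2\leq2L^{1-3K},\qquad L\leq ms^2/n^2\leq2L .
\end{equation}
Thus the lemmas above apply to $\Pi$ and $\hat\Pi$. The exponents hidden in $\Ot$ below do not depend on $K$. We also work on the event, of probability tending to one, that $\|(\bx_i)_{\ds}\|^2=s+\Ot(\sqrt s)$ for all $i$.

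For the logistic link,
\[
0\leq\tfrac14-\psi''(\eta)\leq C\min(|\eta|,\eta^2),\qquad|\psi'''(\eta)|\leq C|\eta|,\qquad|\psi^{(4)}(\eta)+\tfrac18|\leq C|\eta| .
\]
Hence $\kappa=1/4+\Ot(s/n)$. For $\theta\in\Theta$ and $\delta\in\cC$, Lemma \ref{lem:design} gives
\begin{equation}\label{eq:small}
\|X\theta\|\lesssim\sqrt s,\qquad\|\psi''(X\theta)-\tfrac14\|\lesssim\frac{s}{\sqrt n},\qquad H_\delta(\theta)=\frac n4\big(I+\Ot(r)\big).
\end{equation}
Also, $\|(\bx_i)_\delta\|^2=s(1+\Ot(\varpi))$.

Define $\mathcal G$ as in Appendix \ref{app:upper}, and fix $(\delta,j)\in\mathcal G$. We refine Steps 1 and 2 of the proof of Proposition \ref{prop:odds}, keeping their notation. Now $t_0\lesssim n^{-1/2}$, and we take $|t|\leq t_0$. Put
\[
a_j=H_{jj}(\hat\theta^\gamma)-\frac{\|X_\gamma\T X_j\|^2}{4n}=\frac n4+\Ot(s).
\]
This number does not depend on $\delta$.

\medskip\noindent\emph{Step 1: the profile likelihood.}
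By Lemma \ref{lem:affine} and the bound on $\dot\eta$, $\|X(\theta_t-\hat\theta^\gamma)\|\lesssim\sqrt m$. Since $|\psi''(\eta)-\psi''(\eta')|\leq C|\eta-\eta'|(|\eta|+|\eta'|)$,
\begin{equation}\label{eq:Hjj}
H_{jj}(\theta_t)=H_{jj}(\hat\theta^\gamma)+\Ot(\varpi s).
\end{equation}
By \eqref{eq:small}, $H_{\delta j}(\theta)=X_\delta\T x/4+\Ot(s)$ on $\Theta$. By Lemma \ref{lem:design}(d), $|X_k\T x|\lesssim\sqrt n$ for $k\neq j$. So on $\Theta$,
\begin{equation}\label{eq:schur}
H_{j\delta}H_\delta^{-1}H_{\delta j}=\frac{\|X_\delta\T x\|^2}{4n}+\Ot(rs)=\frac{\|X_\gamma\T x\|^2}{4n}+\Ot(\varpi s).
\end{equation}
We conclude that $-P''(t)=a_j+\Ot(\varpi s)$.

\medskip\noindent\emph{Step 2: the integrated likelihood.}
By the Cram\'er--Rao and Brascamp--Lieb inequalities, the covariance of $Q_t$ lies between $(\int H_\delta\,dQ_t)^{-1}$ and $\int H_\delta^{-1}dQ_t$. It therefore equals $(4/n)(I+\Ot(r))$. Under $Q_t$, the variable $\bx_i\T\theta$ is log-concave, with mean $\bar\eta_i=\bx_i\T\bar\theta_t$ and variance $V_i=(4s/n)(1+\Ot(\varpi))$. By log-concavity, its third absolute central moment is $O(V_i^{3/2})$. Thus, for $k=1,2$,
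\begin{equation}\label{eq:taylor}
\int\psi^{(k)}(\bx_i\T\theta)\,dQ_t=\psi^{(k)}(\bar\eta_i)+\tfrac12\psi^{(k+2)}(\bar\eta_i)V_i+O(V_i^{3/2}).
\end{equation}
The case $k=1$ gives $\|\int R\,dQ_t-R(\bar\theta_t)\|\lesssim rs/\sqrt n$. As $\nabla_\delta\bl$ has mean zero, we get $\|\nabla_\delta\bl(\bar\theta_t)\|\lesssim rs$. Consequently
\[
\|\bar\theta_t-\theta_t\|\lesssim rs/n,\qquad\|v_1\|\lesssim rs/\sqrt n,\qquad H_{jj}(\bar\theta_t)=H_{jj}(\theta_t)+\Ot(rs).
\]
The case $k=2$, with $\psi^{(4)}(0)=-1/8$ and $\|\bar\eta\|_1\lesssim\sqrt{ns}$, then gives
\[
\int H_{jj}\,dQ_t=H_{jj}(\theta_t)-s/4+\Ot(\varpi s).
\]
Next, $x\T R(\theta)+x\T X\theta/4$ has gradient $\Ot(s)$ along $\R^\delta$ on $\Theta$. Its variance is thus $\Ot(s^2/n)$, by the Brascamp--Lieb inequality. Hence $\Var_{Q_t}(x\T R)=\|X_\delta\T x\|^2/(4n)+\Ot(rs)$. With \eqref{eq:second}, \eqref{eq:Hjj} and \eqref{eq:schur}, we conclude that
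\[
-F''(t)=a_j-s/4+\Ot(\varpi s).
\]

\medskip\noindent\emph{Step 3: the determinant.}
We now have $\|\psi'''(\eta)\|\lesssim\sqrt s$ and $\Gamma_{ii}=(4s/n)(1+\Ot(\varpi))$. Also $\|\dot\eta\|^2=n(1+\Ot(r))$ and $\sum_i|\eta_i|\dot\eta_i^2\lesssim(1+\alpha)\sqrt{ns}$. So \eqref{eq:v2}, \eqref{eq:Lam2} and \eqref{eq:scales} give
\[
\|v_2\|\lesssim rs/\sqrt n,\qquad\Lambda''(t)=-s/2+\Ot(\varpi s).
\]

\medskip\noindent\emph{Step 4: two different Ising limits.}
Insert these estimates in the formulas for the odds. Up to errors $\Ot(\varpi s/n+\xi)$,
\begin{align*}
D_j\Pi(\delta)&=-\su L+\frac{n\kappa Z^2}{2(a_j-s/4)}-\frac12\log(a_j-s/4),\\
D_j\hat\Pi(\delta)&=-\su L+\frac{n\kappa Z^2}{2a_j}+\frac{s\,n\kappa Z^2}{8a_j^2}-\frac12\log a_j .
\end{align*}
The terms in $Z^2$ agree up to $\Ot(s^2/n^2)$. The logarithmic term in the first line exceeds that in the second by $s/(2n)+\Ot(s^2/n^2)$. Define
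\[
c_j=\frac{n\kappa}{a_j-s/4}=1+\Ot(s/n),\qquad d_j=\frac{(c_j-1)\zeta_j^2+\log c_j}{2}=\Ot(s/n),
\]
and
\[
\nu_1(\delta)\propto\nu(\delta)\exp\Big(\sum_{j\in\delta\setminus\gamma}d_j\Big),\qquad\nu_2(\delta)\propto\nu_1(\delta)\exp\Big(-\frac{s|\delta|}{2n}\Big).
\]
These are Ising models with the same interaction matrix $J$. The expression above for $D_j\Pi(\delta)$ equals
\[
Z^2/2-\lambda+d_j+(c_j-1)(Z^2-\zeta_j^2)/2 .
\]
Its last term is at most $(Z-\zeta_j)^2+\Ot(s^2/n^2)$ in absolute value. By \eqref{eq:affine}, on $\mathcal G$ both $|D_j\Pi-D_j\nu_1|$ and $|D_j\hat\Pi-D_j\nu_2|$ are therefore at most
\[
2(Z_j(\delta)-\zeta_j)^2+\Ot\Big(\frac{\varpi s}{n}+\sum_{k=0}^2\frac{|X_j\T v_k|}{\sqrt n}\Big).
\]
Each of $v_0,v_1,v_2$ has norm $\Ot(\varpi s/\sqrt n)$. By \eqref{eq:cubeunif} and \eqref{eq:scales}, the squares of the second term sum over $j$ to $\Ot(\varpi^2ms^2/n^2)=\Ot(\varpi^2)$. This tends to zero for large $K$. With \eqref{eq:J}, the bound is thus at most $1$ on $\mathcal G$. Also $m^3/n^2\lesssim\varpi^4$. Lemmas \ref{lem:compare} and \ref{lem:cube}, together with \eqref{eq:fourth}, now give
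\[
\|\Pi-\nu_1\|_\tv+\|\hat\Pi-\nu_2\|_\tv=\Ot(\varpi)\to0 .
\]

\medskip\noindent\emph{Step 5: the two limits are singular.}
By \eqref{eq:z} and Lemma \ref{lem:cube}(i), $\zeta_j=\sqrt{2\lambda}+S_j+O(L^{-3/2})$ for $j\in U$. So the field $\zeta_j^2/2-\lambda+d_j$ of $\nu_1$ is bounded by a constant whenever $|S_j|\leq L^{-1/2}$.

For $j\neq k$, the pair $(S_j,S_k)$ is a normalized sum of i.i.d.\ centered vectors with covariance $I+O(r)$ and bounded third moments. The Berry--Esseen theorem for convex sets \cite{bent} bounds the error of its normal approximation on rectangles by $O(n^{-1/2})$. So the events $\{|S_j|\leq L^{-1/2}\}$ have probability at least $cL^{-1/2}$, and their pairwise covariances are $O(r)$. Since $rL\to0$ and $m/L\to\infty$, Chebyshev's inequality shows that at least $cmL^{-1/2}$ of them occur, with probability tending to one.

Apply Lemma \ref{lem:tilt} with $a=s/(2n)$, $k=cmL^{-1/2}$ and $\varrho=\Ot(r)$. By \eqref{eq:scales},
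\[
\|\nu_1-\nu_2\|_\tv\geq1-CL^{-1/4}.
\]
Hence $\|\Pi-\hat\Pi\|_\tv\to1$ in probability.

It remains to compare the inclusion probabilities. Let $\mu$ be $\Pi$ or $\hat\Pi$. For $j\notin U$, Lemma \ref{lem:cube}(iii) gives $\mu(j\in\delta)=\mathbf 1_{\{j\in\gamma\}}+O(1/p)$. For $j\in U$, the pairs $\{\delta,\delta+j\}$ with $(\delta,j)\in\mathcal G$ carry mass $1-O(1/p)$. On each of them, $D_j\mu=z_j^2/2-\lambda+O(1/L)$. So
\[
\mu(j\in\delta)=\big(1+e^{\lambda-z_j^2/2}\big)^{-1}+O(1/L)
\]
for both distributions.\qed

\section{Proof of Proposition \ref{prop:lasso}}\label{app:lasso}

We use the primal-dual construction of \cite{wain}. Only the first condition in \eqref{eq:standing} is needed. Let $\delta=\ds$, or $\delta=\ds\setminus\{j\}$ with $0<|\ts_j|\leq r$. Let $\theta^{(\delta)}$ minimize the lasso objective over $\R^\delta$, and set it to zero if there is no unique minimizer.

At $\ts_\delta$, the restricted objective has a subgradient of norm at most $Cnr$. By \eqref{eq:conc} and convexity, it has a unique minimizer, which is within $Cr$ of $\ts$. Since $\|R\|\leq\sqrt n$, Lemma \ref{lem:dec} gives, with probability at least $1-C/p$ and for all these $\delta$,
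\begin{equation}\label{eq:lassoscore}
|X_k\T R(\theta^{(\delta)})|\leq C_2\big(\sqrt{nL}+n|\ts_k|\big)\qquad(k\notin\delta).
\end{equation}
The constant $C_2$ does not depend on $a$.

If $a>C_2$, then $\theta^{(\ds)}$ satisfies the optimality conditions of the full lasso, strictly outside $\ds$. Every solution is therefore supported on $\ds$ and equals $\tilde\theta=\theta^{(\ds)}$. This proves the first two conditions of admissibility. It also proves the third when $\ts_j=0$ or $|\ts_j|>r$.

For the remaining $j$, let $\delta=\ds\setminus\{j\}$. At $\theta^{(\delta)}$, the objective on $\R^{\ds}$ has the subgradient $-X_j\T R(\theta^{(\delta)})\,e_j$. By \eqref{eq:conc} and \eqref{eq:lassoscore},
\[
|\tilde\theta_j|\leq\|\tilde\theta-\theta^{(\delta)}\|\leq C\big(\sqrt{L/n}+|\ts_j|\big).
\]
This is the third condition.\qed

\end{document}
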